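\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Good Codes for Quantum Channels with Short Memory Have a Universal Output State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a capacity-achieving code is close, in normalized relative entropy, to the optimal output at the same blocklength. For a channel with memory, this does not tell us whether the outputs converge, or whether two good codes have the same statistics. We settle both questions for classical communication over finite-dimensional quantum channels with short memory. This means that restarting the channel disturbs the output at distance $k$ by at most $\delta_k$, with $\sum_k\delta_k\log(k+1)<\infty$. Forgetful quantum channels and indecomposable finite-state channels are included. We show that the outputs of all codes with vanishing error and rate tending to capacity converge to one stationary state, in quantum Wasserstein distance per channel use. The codewords may be entangled, and no additivity is assumed. The limit state obeys an area law and is mixing. After a slight smoothing concentrated at the two ends of the block, it is within relative entropy $nC+O(1)$ of every possible output. For product codewords, convergence persists under any fixed maximal error below one. Finally, the decay exponent is sharp: a classical channel with $\delta_k=1/(2k)$ has good codes with different limiting statistics.
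\end{abstract}

\section{Introduction}
Han and Verd\'u \cite{hanverdu} proved that a channel leaves little freedom to the output of a good code, that is, a code whose rate tends to capacity and whose error probability tends to zero. For finite-input channels with the strong converse property, they obtained
\begin{align}
\lim_{n\to\infty}\frac1n D(\tau^{(n)}\|\bar\omega_n)=0, \label{hv}
\end{align}
where $\tau^{(n)}$ is the output of the code and $\bar\omega_n$ is the output of an input that maximizes the $n$-letter mutual information.

Shamai and Verd\'u \cite{shamai} then studied the $k$th order empirical distributions of good codes, for discrete memoryless channels (DMCs) and for a class of channels with memory, and proved convergence to a set of optimal distributions. Polyanskiy and Verd\'u \cite{pv} showed that, on a DMC, \eqref{hv} survives a nonvanishing maximal error if the encoder is deterministic. They also obtained convergence in Wasserstein distance and concentration of Lipschitz functions. Their estimates were sharpened in \cite{raginsky,liu}.

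Aytekin, Nomeir, Hu and Ulukus \cite{aytekin} brought this subject to quantum channels. They showed that $\bar\omega_n$ is unique, proved \eqref{hv}, and treated nonvanishing error for product codewords. They also explained why uniqueness matters: two sequences of good codes with different limiting outputs could be combined into a sequence with no limit.

When $\bar\omega_n$ is a tensor power, \eqref{hv} excludes this possibility. In general it does not, even though $\bar\omega_n$ is unique for each $n$. Indeed, $\bar\omega_n$ could be an equal mixture of two macroscopically different states, and each would be within $\log2$ of it. For memoryless channels, Das \cite{das} recently showed that good outputs have a universal local form even when the Holevo information is not additive, building on the capacity formula of Schmitt \cite{schmitt}. For channels with memory, the limit is generally not a tensor power and there is no explicit candidate for it. We do not know of an earlier proof that it exists, even for general indecomposable finite-state channels.

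In this paper, we prove that every finite-dimensional quantum channel with short memory (Definition~\ref{short}) has a stationary output state $\omega=(\omega_n)$ such that all good codes, with entangled codewords allowed, satisfy
\begin{align}
\lim_{n\to\infty}\frac1n\|\tau^{(n)}-\omega_n\|_{W_1}=0. \label{intro1}
\end{align}
Here $W_1$ is the quantum version \cite{w1} of Ornstein's $\bar d$ distance. We also prove that every code with $M$ messages and error $\epsilon$ obeys
\begin{align}
D(\tau^{(n)}\|\tilde\omega_n)\le nC-(1-\epsilon)\log M+O(1),
\end{align}
where $\tilde\omega_n$ is $\omega_n$ with fewer than two sites depolarized on average. Next, we extend \eqref{intro1} to product codewords with nonvanishing maximal error. Last, we show that the scenario described in \cite{aytekin} does occur when the memory decays like $1/k$, whereas any faster power law is short memory.

The proof rests on one observation. Codewords can be cut and spliced at a bounded cost per cut, however entangled they are, provided that all the pieces are transmitted somewhere. Two different limits could therefore be placed side by side at bounded cost, and we show that this is incompatible with stationarity. The idea of comparing two phases through a bounded relative entropy comes from one-dimensional statistical mechanics \cite{araki,blp}, although here there is no Hamiltonian. The passage from mixing to \eqref{intro1} is modeled on the classical theory of weak Bernoulli and finitely determined processes \cite{bradley,shields}.

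\section{Problem Formulation}
All Hilbert spaces are finite-dimensional and logarithms are natural. One channel use has input space $\HH_A$ and output space $\HH_B$, with $d=|\HH_B|\ge2$. We call the tensor factors of $\HH_A^n$ and $\HH_B^n$ sites, and write $\pi$ for the maximally mixed state of an output site. The von Neumann entropy is $H$, and $D$ is the quantum relative entropy.

For a state $\tau$ on $n$ sites, $\tau_S$ is its marginal on a set $S$ of sites, and
\begin{align}
\tau^{[L]}=\frac1{n-L+1}\sum_{j=0}^{n-L}\tau_{[j+1,j+L]}
\end{align}
is its $L$th order empirical state. A stationary state is a family $\omega=(\omega_n)_{n\ge1}$ such that tracing out either the first or the last site of $\omega_{n+1}$ gives $\omega_n$. We write $\omega(Y)$ for the expectation of an operator $Y$ on finitely many sites. If the empirical states of all orders converge along a sequence of growing blocklengths, their limits form a stationary state.

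Let $X$ be a Hermitian operator on $\HH_R\otimes\HH_B^n$, where $R$ is a reference system. For $w\in[0,\infty)^n$, we write $X\prec w$ if there are Hermitian $X_i$ with
\begin{align}
X=\sum_{i=1}^nX_i,\quad \Tr_{B_i}X_i=0,\quad \|X_i\|_1\le2w_i.
\end{align}
For trivial $R$, the Wasserstein norm of \cite{w1} is $\|X\|_{W_1}=\min\{\sum_iw_i:X\prec w\}$. For a difference of two classical distributions, it is the least expected Hamming distance of a coupling \cite{w1}. A Hermitian operator $Z$ is $\lambda$-Lipschitz if, for every $i$, it is within $\lambda/2$ in operator norm of an operator acting trivially on site $i$. In that case,
\begin{align}
|\Tr XZ|\le\lambda\|X\|_{W_1}. \label{dual}
\end{align}

The relation $\prec$ respects sums, convex combinations and limits. It is preserved by tracing out sites, which deletes their entries of $w$, and by tensoring with a fixed state, which inserts zeros. Replacing one site of a state by $\pi$ with probability $p$ moves the state by at most $p$ in $W_1$. Replacing the sites of $S$ by $\pi$ one at a time and telescoping shows that
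\begin{align}
\Tr_{S}X=0\quad\Longrightarrow\quad X\prec\|X\|_1\mathbf 1_S. \label{local}
\end{align}

\begin{definition}[Short memory]\label{short}
A channel with memory is a sequence $\N=(\N_n)$ of quantum channels from $\HH_A^n$ to $\HH_B^n$. It has memory profile $(\delta_k)_{k\ge1}$ if, for all $a,b\ge1$ and all states $\rho$ on $\HH_R\otimes\HH_A^{a+b}$,
\begin{align}
(\N_{a+b}-\N_a\otimes\N_b)(\rho)\prec(\delta_a,\ldots,\delta_1,\delta_1,\ldots,\delta_b). \label{profile}
\end{align}
It has short memory if it has a profile with
\begin{align}
\sum_{k\ge1}\delta_k\log(k+1)<\infty.
\end{align}
\end{definition}

We refer to the replacement of $\N_{a+b}$ by $\N_a\otimes\N_b$ as a cut. It amounts to restarting the channel after $a$ uses. Related classical conditions appear in \cite{neuhoff}.

\begin{remark}\label{examples}
Memoryless channels have $\delta_k=0$. If a cut has no effect once the $r$ outputs on either side of it are discarded, as with finite-range crosstalk, then \eqref{local} gives a profile that vanishes for $k>r$. Forgetful channels \cite{kw}, which include indecomposable finite-state channels \cite{gallager}, have exponentially decaying profiles; see Appendix~\ref{appforget}.
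\end{remark}

An input ensemble $\{p_m,\rho_m\}$ on $\HH_A^n$ has output state and Holevo information
\begin{align}
\tau=\sum_mp_m\N_n(\rho_m),\quad I=H(\tau)-\sum_mp_mH(\N_n(\rho_m)).
\end{align}
The maximum of $I$ is $\chi(\N_n)$. An $(n,M,\epsilon)$ code consists of $M$ equiprobable codewords $\rho_m$, which may be mixed or entangled, and a POVM $\{E_m\}$ such that $\Tr\N_n(\rho_m)E_m$ is at least $1-\epsilon$ on average over $m$. The code has maximal error $\epsilon$ if this bound holds for every $m$. The Holevo bound and Fano's inequality give
\begin{align}
I\ge(1-\epsilon)\log M-\log2. \label{fano}
\end{align}

\begin{definition}[Good codes]
Let $C=\lim_n\chi(\N_n)/n$. A sequence of $(n,M_n,\epsilon_n)$ codes is good if $\epsilon_n\to0$ and $\frac1n\log M_n\to C$.
\end{definition}

Under short memory, the limit exists by Lemma~\ref{cuts} and good codes exist by Appendix~\ref{appcodes}. Thus $C$ is the classical capacity.

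\section{Preliminaries}
Throughout this section, $\N$ has short memory. We begin with a version of the Wasserstein continuity of entropy \cite{pw,dpt} in which each site has its own weight. As in \cite{pw}, the point is that noise makes the logarithm of a state Lipschitz.

\begin{lemma}\label{smooth}
Let $\Lambda$ replace each site $i$ by $\pi$, independently with probability $p_i\in(0,\frac12]$. Let $\sigma$ be a state on $\HH_R\otimes\HH_B^n$. Then $\Lambda\sigma\ge e^{-2\sum_ip_i}\sigma$. If $\sigma_R$ has full rank, then $\log\Lambda\sigma$ is within $\frac12\log(d^2/p_i)$ of an operator acting trivially on site $i$, so that $X\prec w$ implies
\begin{align}
|\Tr X\log\Lambda\sigma|\le\sum_iw_i\log\frac{d^2}{p_i}. \label{cross}
\end{align}
For any states with $\rho-\sigma\prec w$,
\begin{align}
|H(\rho)-H(\sigma)|\le\sum_i\Big(w_i\log\frac{d^2}{p_i}+2p_i\Big). \label{cont}
\end{align}
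\end{lemma}
\begin{Proof}
The first claim follows from $1-p_i\ge e^{-2p_i}$. With $\eta=\Tr_{B_i}\Lambda\sigma$, we have
\begin{align}
\frac{p_i}{d}\,\mathbf 1_{B_i}\otimes\eta\le\Lambda\sigma\le d\,\mathbf 1_{B_i}\otimes\eta,
\end{align}
where the upper bound holds for every state with marginal $\eta$. By operator monotonicity, the spectrum of $\log\Lambda\sigma-\mathbf 1\otimes\log\eta$ lies in an interval of length $\log(d^2/p_i)$. This proves the second claim and \eqref{cross}.

If $\rho-\sigma\prec w$, then $\rho_R=\sigma_R$, and we may restrict $R$ to the support of this state. Now
\begin{align}
H(\rho)&\le-\Tr\rho\log\Lambda\sigma\nonumber\\
&\le-\Tr\sigma\log\Lambda\sigma+\sum_iw_i\log\frac{d^2}{p_i},
\end{align}
and $-\Tr\sigma\log\Lambda\sigma\le H(\sigma)+2\sum_ip_i$ by the first claim. Exchanging $\rho$ and $\sigma$ completes the proof.
\end{Proof}

The cost of a cut will be measured by the finite constant
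\begin{align}
\kappa=2\sum_{k\ge1}\Big(\delta_k\log\big(d^2(k+1)^2\big)+\frac2{(k+1)^2}\Big).
\end{align}
Define $w^L\in[0,\infty)^L$ by $w^L_i=\delta_i+\delta_{L+1-i}$. For a state $\sigma$ on $L$ output sites, let $\tilde\sigma=\Lambda\sigma$ with
\begin{align}
p_i=\big(1+\min\{i,L+1-i\}\big)^{-2}. \label{edge}
\end{align}
These probabilities sum to less than $2$, so $\|\tilde\sigma-\sigma\|_{W_1}<2$.

\begin{lemma}\label{cuts}
The following statements hold.
\begin{enumerate}
\item A cut changes the joint entropy of the output and any reference system by at most $\kappa$.
\item For every input $\rho$ and interval $S$ of length $L$, we have $\N_n(\rho)_S-\N_L(\rho_S)\prec w^L$.
\item If $\tau-\tau'\prec w^L$, then $|H(\tau)-H(\tau')|\le\kappa$, and $D(\tau\|\tilde\sigma)\le D(\tau'\|\sigma)+2\kappa$ for every state $\sigma$.
\item The limit $C$ exists, and $C_n=\lim_t\chi(\N_n^{\otimes t})/t$ satisfies $|C_n-nC|\le2\kappa$.
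\end{enumerate}
\end{lemma}
\begin{Proof}
For 1), use \eqref{cont} with $p_i=(k+1)^{-2}$ at the sites whose entry in \eqref{profile} is $\delta_k$. For 2), cut before $S$ and discard the left part, then cut after $S$ and discard the right part.

For 3), take $p_i$ as in \eqref{edge}. The right side of \eqref{cont} is then at most $\kappa$, which bounds the change in entropy. Replacing $\tau$ by $\tau'$ in $-\Tr\tau\log\tilde\sigma$ costs at most $\sum_iw^L_i\log(d^2/p_i)$. Replacing $\tilde\sigma$ by $\sigma$ afterwards costs at most $2\sum_ip_i$. These two amounts also total at most $\kappa$.

By 1), a cut changes the Holevo information of any ensemble by at most $2\kappa$. Hence $\chi(\N_n)-2\kappa$ is superadditive, and Fekete's lemma gives the limit $C\le\log d$. Likewise, $|\chi(\N_n^{\otimes t})-\chi(\N_{nt})|\le2t\kappa$, which proves 4).
\end{Proof}

One piece of an entangled codeword, sent alone, can have far more than its share of the output entropy. We therefore use a notion of noise entropy that keeps the pieces together.

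\begin{definition}[Deficit]
A state $\rho$ on $t$ blocks of $n$ input sites defines the pair
\begin{align}
\Big(\bar\rho,\ \frac1tH(\N_n^{\otimes t}(\rho))\Big), \label{pair}
\end{align}
where $\bar\rho$ is the average of its $t$ block marginals. Let $\mathcal K_n$ be the closure of the set of these pairs over all $t$ and $\rho$. For a state $\alpha$ on $\HH_A^n$, put
\begin{align}
G_n(\alpha)&=\min\{h:(\alpha,h)\in\mathcal K_n\},\\
F_n(\alpha)&=H(\N_n(\alpha))-G_n(\alpha).
\end{align}
The deficit of $\alpha$ is $\Delta_n(\alpha)=nC-F_n(\alpha)$.
\end{definition}

The set $\mathcal K_n$ is compact. It is convex, since tensor products realize rational convex combinations of pairs. Thus $G_n$ is convex and lower semicontinuous, and $G_n(\alpha)\le H(\N_n(\alpha))$. It follows that an ensemble with average input $\alpha$ and Holevo information $I$ satisfies
\begin{align}
\Delta_n(\alpha)\le nC-I. \label{ensemble}
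\end{align}

The next lemma concerns only the memoryless channel $\N_n$. It is a form of the memoryless theory of \cite{schmitt,das}, and we do not claim it as new. Appendix~\ref{appperm} gives a direct proof.

\begin{lemma}\label{center}
We have $\max_\alpha F_n(\alpha)=C_n$. Fix a maximizer $\bar\alpha_n$ and put $\sigma_n=\N_n(\bar\alpha_n)$. Then every $\alpha$ satisfies $F_n(\alpha)+D(\N_n(\alpha)\|\sigma_n)\le C_n$.
\end{lemma}

Together with Lemma~\ref{cuts}, this gives
\begin{align}
\Delta_n(\bar\alpha_n)\le2\kappa,\quad D(\N_n(\alpha)\|\sigma_n)\le\Delta_n(\alpha)+2\kappa. \label{kkt}
\end{align}
In particular, $\Delta_n\ge-2\kappa$. We now compare different blocklengths.

\begin{lemma}\label{splice}
For input states $\alpha$ on $a$ sites and $\beta$ on $b$ sites,
\begin{align}
\Delta_{a+b}(\alpha\otimes\beta)\le\Delta_a(\alpha)+\Delta_b(\beta)+2\kappa. \label{glue}
\end{align}
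For an input state $\alpha$ on $n\ge2L$ sites,
\begin{align}
G_L(\alpha^{[L]})\le\kappa+\frac{L\big(G_n(\alpha)+\kappa+2L\log d\big)}{n-L+1}. \label{chop}
\end{align}
\end{lemma}
\begin{Proof}
By compactness, it suffices to carry out the constructions for pairs of the form \eqref{pair}.

Let $\rho$ have $t$ blocks of length $a$ and define the pair $(\alpha,h)$. Let $\rho'$ have $t'$ blocks of length $b$ and define $(\beta,h')$. Take $t'$ independent copies of $\rho$ and $t$ of $\rho'$. Join block $i$ of copy $j$ of $\rho$ to block $j$ of copy $i$ of $\rho'$. The resulting $tt'$ blocks have average marginal $\alpha\otimes\beta$. Cutting each of them at the joint shows that their total output entropy is at most $tt'(h+h'+\kappa)$. Hence
\begin{align}
G_{a+b}(\alpha\otimes\beta)\le G_a(\alpha)+G_b(\beta)+\kappa.
\end{align}
Also $H(\N_{a+b}(\alpha\otimes\beta))\ge H(\N_a(\alpha))+H(\N_b(\beta))-\kappa$, and \eqref{glue} follows.

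Now let $\rho$ have $t$ blocks of length $n$ and define $(\alpha,h)$. For $u\in\{0,\ldots,L-1\}$, keep in each block the $k_u=\lfloor(n-u)/L\rfloor$ consecutive intervals of length $L$ that begin after site $u$. This takes at most $k_u+1$ cuts per block and discards fewer than $2L$ sites per block. By the Araki--Lieb inequality, we obtain a state on $tk_u$ blocks of length $L$ whose output entropy is at most
\begin{align}
t\big(h+(k_u+1)\kappa+2L\log d\big).
\end{align}
Take the tensor product of these $L$ states. Each interval of length $L$ occurs for exactly one $u$. The product therefore has $t(n-L+1)$ blocks with average marginal $\alpha^{[L]}$, which proves \eqref{chop}.
\end{Proof}

Finally, we need a variance bound. Its case $\tau=\zeta$ is a known Poincar\'e inequality for product states; see \cite{dmrf}.

\begin{lemma}\label{variance}
Let $\zeta$ be a state on $n$ sites that is a product over intervals of length at most $L$. For every state $\tau$ and $\lambda$-Lipschitz $Z$,
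\begin{align}
\Var_\tau(Z)\le4\lambda^2n\big(L+2\|\tau-\zeta\|_{W_1}\big).
\end{align}
\end{lemma}
\begin{Proof}
Assume $\Tr\zeta Z=0$. Taking the partial expectation of $Z$ in the state $\pi$ on one site changes it by at most $\lambda$ in norm. Thus, for any set $S$, $Z$ is within $\lambda|S|$ of an operator acting trivially on $S$. In particular, $\|Z\|\le2\lambda n$, and hence $Z^2$ is $8\lambda^2n$-Lipschitz.

Let $\mathcal E_j$ be the partial expectation in $\zeta$ over the $j$th interval $S_j$. Then $\|Z-\mathcal E_jZ\|\le2\lambda|S_j|$. The operators $Z_j=(\prod_{l>j}\mathcal E_l)(Z-\mathcal E_jZ)$ sum to $Z$. For $j<l$, we have $\mathcal E_l(Z_jZ_l)=Z_j\mathcal E_lZ_l=0$, so
\begin{align}
\Tr\zeta Z^2=\sum_j\Tr\zeta Z_j^2\le4\lambda^2nL.
\end{align}
Apply \eqref{dual} to $Z^2$ and use $\Var_\tau(Z)\le\Tr\tau Z^2$.
\end{Proof}

\section{Results}
\subsection{Asymptotic Properties of Good Codes}
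For a stationary state $\omega$, let $J(g)$ be the supremum of the mutual information $I(P;Q)_\omega$ over finite intervals $P$ and $Q$ separated by exactly $g$ sites. By data processing, $J$ is nonincreasing.

\begin{theorem}\label{main}
Let $\N$ have short memory. There is a stationary output state $\omega$ with the following properties.
\begin{enumerate}
\item Every ensemble on $n$ uses, with output state $\tau$ and Holevo information $I$, satisfies
\begin{align}
D(\tau\|\tilde\omega_n)\le nC-I+12\kappa. \label{radius}
\end{align}
In particular, $D(\N_n(\rho)\|\tilde\omega_n)\le nC+12\kappa$ for all $\rho$, and every $(n,M,\epsilon)$ code satisfies
\begin{align}
D(\tau\|\tilde\omega_n)\le nC-(1-\epsilon)\log M+\log2+12\kappa.
\end{align}
\item The state $\omega$ satisfies $J(0)\le4\kappa$ and $\lim_{g\to\infty}J(g)=0$.
\item Let $\tau^{(n)}$ be the outputs of a sequence of good codes, or of any ensembles with $I\ge nC-o(n)$. Then
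\begin{align}
\lim_{n\to\infty}\frac1n\|\tau^{(n)}-\omega_n\|_{W_1}=0. \label{wconv}
\end{align}
The empirical states of each order $L$ converge to $\omega_L$. Moreover, uniformly over $1$-Lipschitz observables $Z$,
\begin{align}
\Tr\tau^{(n)}\big(Z-\omega(Z)\big)^2=o(n^2). \label{conc}
\end{align}
\end{enumerate}
No other stationary state has property 3).
\end{theorem}

\begin{Proof}
We first construct $\omega$, then identify it as the only possible local limit, and finally strengthen the convergence.

\emph{Step 1: Inserting a word into an optimal input.}
By a diagonal argument, choose a sequence of lengths $L\to\infty$ along which $\sigma_L^{[n]}$ converges for every $n$. Call the limit $\omega_n$.

Fix an input state $\alpha$ on $n$ sites. For $a,b\ge1$ with $a+n+b=L$, put $\beta=\bar\alpha_a\otimes\alpha\otimes\bar\alpha_b$. By \eqref{kkt} and two applications of \eqref{glue},
\begin{align}
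D(\N_L(\beta)\|\sigma_L)\le\Delta_L(\beta)+2\kappa\le\Delta_n(\alpha)+10\kappa.
\end{align}
Restrict both states to $S=[a+1,a+n]$. Data processing and parts 2) and 3) of Lemma~\ref{cuts} give
\begin{align}
D\big(\N_n(\alpha)\,\big\|\,\widetilde{(\sigma_L)_S}\big)\le\Delta_n(\alpha)+12\kappa.
\end{align}
Average over $a=1,\ldots,L-n-1$, using convexity in the second argument. Letting $L\to\infty$ along the chosen sequence, we obtain
\begin{align}
D(\N_n(\alpha)\|\tilde\omega_n)\le\Delta_n(\alpha)+12\kappa \label{insert}
\end{align}
for every $n$ and $\alpha$. Part 1) follows from \eqref{ensemble} and \eqref{fano}.

\emph{Step 2: Sublinear deficit gives bounded deficit in the limit.}
Call a sequence of inputs $\alpha^{(n)}$ efficient if $\Delta_n(\alpha^{(n)})=o(n)$. The average inputs in part 3) are efficient by \eqref{ensemble}, and $(\bar\alpha_n)$ is efficient by \eqref{kkt}.

Take an efficient sequence and put $\tau^{(n)}=\N_n(\alpha^{(n)})$. Every subsequence has a further subsequence along which, for all $L$,
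\begin{align}
(\alpha^{(n)})^{[L]}\to\mu_L,\quad(\tau^{(n)})^{[L]}\to\nu_L,\quad\frac{H(\tau^{(n)})}n\to s.
\end{align}
We call $\nu$ a limit output. Along this subsequence, $G_n(\alpha^{(n)})/n\to s-C$. Hence \eqref{chop} and lower semicontinuity give $G_L(\mu_L)\le L(s-C)+\kappa$. By Lemma~\ref{cuts},
\begin{align}
\nu_L-\N_L(\mu_L)\prec w^L, \label{window}
\end{align}
so these two states have entropies within $\kappa$ of each other. Therefore
\begin{align}
-2\kappa\le\Delta_L(\mu_L)\le Ls-H(\nu_L)+2\kappa.
\end{align}
On the other hand, apply subadditivity to the intervals of length $L$ at each of the $L$ offsets. Averaging over offsets and using concavity,
\begin{align}
H(\tau^{(n)})\le\frac{n-L+1}LH\big((\tau^{(n)})^{[L]}\big)+2L\log d.
\end{align}
Thus $Ls\le H(\nu_L)$. We conclude that, for all $L$,
\begin{align}
\Delta_L(\mu_L)\le2\kappa,\qquad0\le H(\nu_L)-Ls\le4\kappa. \label{bounded}
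\end{align}

\emph{Step 3: Placing two limits side by side.}
Let $\nu$ and $\nu'$ be limit outputs, possibly of different efficient sequences, with corresponding inputs $\mu$ and $\mu'$. Put $\xi_L=\N_{2L}(\mu_L\otimes\mu'_L)$. By \eqref{glue}, \eqref{insert} and \eqref{bounded},
\begin{align}
D(\xi_L\|\tilde\omega_{2L})\le18\kappa. \label{wall}
\end{align}
By \eqref{profile} and \eqref{window},
\begin{align}
\|\xi_L-\nu_L\otimes\nu'_L\|_{W_1}\le6\sum_k\delta_k. \label{wallw}
\end{align}

Let $Y$ be an operator on $r$ sites with $\|Y\|\le\frac12$, and let $Y_j$ be its copy on $[j+1,j+r]$. Fix $\theta\in\mathbb R$, and define
\begin{align}
U_L&=\frac1L\sum_{j=0}^{L-r}e^{-\mathrm ij\theta}Y_j,\quad
V_L=\frac1L\sum_{j=L}^{2L-r}e^{-\mathrm ij\theta}Y_j,\\
T_L&=(V_L-U_L)^\dagger(V_L-U_L).
\end{align}
Then $0\le T_L\le\mathbf 1$. Each site meets at most $r$ of the $Y_j$, so $T_L$ is $(2r/L)$-Lipschitz.

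By stationarity and Herglotz's theorem, there is a finite positive measure $m_Y$ on the circle with $\omega(Y_j^\dagger Y_k)=\int e^{\mathrm i(k-j)x}dm_Y(x)$. Writing $\phi_L(x)=\frac1L\sum_{j=0}^{L-r}e^{\mathrm ijx}$, we have
\begin{align}
\omega(T_L)=\int|e^{\mathrm iL(x-\theta)}-1|^2|\phi_L(x-\theta)|^2dm_Y(x).
\end{align}
The integrand is bounded, vanishes at $x=\theta$, and tends to zero elsewhere. Hence $\omega(T_L)\to0$, and $\Tr\tilde\omega_{2L}T_L\to0$ by \eqref{dual}. Measuring $\{T_L,\mathbf 1-T_L\}$ in \eqref{wall} gives
\begin{align}
\Tr(\xi_LT_L)\log\frac1{\Tr\tilde\omega_{2L}T_L}\le18\kappa+\log2.
\end{align}
Thus $\Tr\xi_LT_L\to0$, and $\Tr(\nu_L\otimes\nu'_L)T_L\to0$ by \eqref{wallw}. Since $U_L$ and $V_L$ act on different halves, this says that
\begin{align}
\Var_\nu(U_L)+\Var_{\nu'}(V_L)+|\nu(U_L)-\nu'(V_L)|^2\to0, \label{three}
\end{align}
where $\Var_\nu(U)=\nu(U^\dagger U)-|\nu(U)|^2\ge0$.

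With $\theta=0$, \eqref{three} gives $\nu(Y)=\nu'(Y)$. So there is only one limit output. It is $\omega$, because $\omega$ is a limit output of $(\bar\alpha_n)$. By \eqref{bounded}, the number $s$ is always $\lim_LH(\omega_L)/L$. Consequently, every efficient sequence satisfies
\begin{align}
(\tau^{(n)})^{[L]}\to\omega_L\ \text{ for all }L,\qquad\frac{H(\tau^{(n)})}n\to s. \label{weak}
\end{align}

\emph{Step 4: Area law and mixing.}
Suppose that $\omega(Y)=0$. Then $\Var_\omega(U_L)\to m_Y(\{\theta\})$, so \eqref{three} shows that $m_Y$ has no atoms. By polarization, for any two mean-zero operators $Y,Y'$ on $r$ sites, the numbers $\omega(Y_0^\dagger Y'_k)$ are the Fourier coefficients of a complex measure without atoms. Wiener's lemma gives
\begin{align}
\frac1K\sum_{k=1}^K|\omega(Y_0^\dagger Y'_k)|^2\to0.
\end{align}
Sum this over a basis of mean-zero operators. We find that, along some sequence of separations $g\to\infty$, the joint state of two intervals of length $r$ tends to $\omega_r\otimes\omega_r$. Their mutual information $j_r(g)$ therefore satisfies $\liminf_gj_r(g)=0$.

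Put $f(r)=H(\omega_r)-rs$. By strong subadditivity, $H(\omega_{r+1})-H(\omega_r)$ decreases to $s$. Thus $f$ is nondecreasing, and $f\le4\kappa$ by \eqref{bounded}. Adjacent intervals of lengths $a$ and $b$ have mutual information $f(a)+f(b)-f(a+b)\le4\kappa$, so $J(0)\le4\kappa$.

Let $\eta_r=f(\infty)-f(r)$, which tends to zero. Three consecutive intervals $S_1,S_2,S_3$ of lengths $a,r,b$ satisfy
\begin{align}
I(S_1;S_3|S_2)&=f(a+r)-f(r)\nonumber\\
&\quad+f(r+b)-f(a+r+b)\le\eta_r. \label{markov}
\end{align}
Now take intervals $P$ and $Q$ separated by $g$ sites, and enlarge them outward to length at least $r$. By the chain rule, data processing and \eqref{markov}, shortening $P$ to its $r$ sites nearest the gap reduces $I(P;Q)$ by at most $\eta_r$. The same holds for $Q$. Hence $J(g)\le j_r(g)+2\eta_r$. Since $J$ is nonincreasing, $\lim_gJ(g)\le2\eta_r$ for every $r$. This proves part 2).

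\emph{Step 5: Wasserstein convergence.}
Let $\tau=\tau^{(n)}$ be any sequence of states satisfying \eqref{weak}. Fix $r,g,L\ge1$, and put $k=g+L$ and $Q_j=[j+g+1,j+k]$.

Choose $j$ uniformly from $\{r,\ldots,n-k\}$, and form four registers from $\tau$. The register $R$ holds the classical value $j$ and the sites $[1,j-r]$. The registers $P$, $S$ and $Q$ hold the sites $[j-r+1,j]$, $[j+1,j+g]$ and $Q_j$, respectively. The marginal on $PSQ$ is $\tau^{[r+k]}$, so \eqref{weak} gives
\begin{align}
H(SQ|P)&\le ks+\eta_r+o(1),\\
I(P;Q)&\le J(g)+o(1).
\end{align}
Next, $H(SQ|RP)$ is the average over $j$ of $H(\tau_{[1,j+k]})-H(\tau_{[1,j]})$. The sum of these differences telescopes to $kH(\tau)+O(1)$, so $H(SQ|RP)\to ks$. It follows that
\begin{align}
I(RP;Q)&\le I(P;Q)+I(R;SQ|P)\nonumber\\
&\le J(g)+\eta_r+o(1).
\end{align}
For $0\le j\le n-k$, define
\begin{align}
\gamma_j=\|\tau_{[1,j]\cup Q_j}-\tau_{[1,j]}\otimes\omega_L\|_1.
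\end{align}
The marginal on $Q$ tends to $\omega_L$. Applying Pinsker's inequality and then letting $r\to\infty$, we get
\begin{align}
\limsup_{n\to\infty}\frac1n\sum_j\gamma_j\le\sqrt{2J(g)}. \label{gamma}
\end{align}

For $u\in\{0,\ldots,k-1\}$, let $\zeta_u$ be the product state with $\omega_L$ on each $Q_j$ such that $j\equiv u\pmod k$, and $\pi$ on all other sites. There are at most $gn/k+2k$ other sites, and replacing them by $\pi$ in $\tau$ costs at most one each. Then replace these intervals $Q_j$ by $\omega_L$, from right to left. The change at $Q_j$ has trace norm at most $\gamma_j$ and zero partial trace over $Q_j$. By \eqref{local},
\begin{align}
\|\tau-\zeta_u\|_{W_1}\le\frac{gn}k+2k+L\sum_{j\equiv u}\gamma_j.
\end{align}
Averaging over $u$ and using \eqref{gamma},
\begin{align}
\limsup_{n\to\infty}\frac1{nk}\sum_u\|\tau-\zeta_u\|_{W_1}\le\frac g{g+L}+\sqrt{2J(g)}. \label{final}
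\end{align}
The states $\zeta_u$ do not depend on $\tau$, and the sequence $\omega_n$ itself satisfies \eqref{weak}. By the triangle inequality, $\limsup_n\|\tau-\omega_n\|_{W_1}/n$ is at most twice the right side of \eqref{final}. Letting $L\to\infty$ and then $g\to\infty$ proves \eqref{wconv}.

In the same way, Lemma~\ref{variance} and \eqref{final} give $\Var_\tau(Z)=o(n^2)$ uniformly over $1$-Lipschitz $Z$. Together with \eqref{dual} and \eqref{wconv}, this proves \eqref{conc}. Convergence of the empirical states was shown in \eqref{weak}, and it determines $\omega$ uniquely.
\end{Proof}

\begin{remark}
Part 3) applies to ensembles attaining $\chi(\N_n)$. Thus the optimal output states $\bar\omega_n$ of \cite{aytekin} converge to $\omega$. For a memoryless channel, cuts change nothing, and the proof runs with $\kappa=0$ and without smoothing. Then $J(0)=0$, so $\omega$ is a tensor power, in agreement with \cite{das}.
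\end{remark}

\begin{remark}
Some smoothing is needed in \eqref{radius}. Consider a noiseless channel whose first output is overwritten by a start symbol that appears nowhere else. It has short memory, but $\omega$ gives the start symbol probability zero. Hence $D(\tau\|\omega_n)=\infty$ for every code.
\end{remark}

\subsection{Properties of Block Codes with Nonvanishing Error}
Following \cite{aytekin}, we call a code a block code if each codeword is a product state over the $n$ input sites. For these codes, Fano's inequality can be replaced by a typical-projector converse in the style of \cite{winter}.

\begin{theorem}\label{nonvanishing}
Let $\N$ have short memory, and fix $\epsilon<1$. Every $(n,M,\epsilon)$ block code under the maximal error criterion satisfies
\begin{align}
\log M&\le I+O(n^{3/4}\log n), \label{strongfano}\\
D(\tau\|\tilde\omega_n)&\le nC-\log M+O(n^{3/4}\log n),
\end{align}
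with constants depending only on $\epsilon$, $d$ and the memory profile. If the rates of a sequence of such codes tend to $C$, then all the conclusions of part 3) of Theorem~\ref{main} hold.
\end{theorem}
\begin{Proof}
By Theorem~\ref{main}, it suffices to prove \eqref{strongfano}. Put $\tau_m=\N_n(\rho_m)$. Cut the channel into $O(\sqrt n)$ intervals of length at most $\lceil\sqrt n\rceil$. Since $\rho_m$ is a product, this turns $\tau_m$ into a product over those intervals, at $W_1$ distance $O(\sqrt n)$. Lemma~\ref{variance} gives $\Var_{\tau_m}(Z)=O(\lambda^2n^{3/2})$ for every $\lambda$-Lipschitz $Z$.

Take $\Lambda$ with $p_i=1/(2n)$. By Lemma~\ref{smooth}, $\Lambda\sigma\ge\sigma/e$ for every state $\sigma$, and the operators $Z_m=-\log\Lambda\tau_m$ and $Z=-\log\Lambda\tau$ are $\log(2d^2n)$-Lipschitz. Define the spectral projectors
\begin{align}
P_m&=\{Z_m\ge\Tr\tau_mZ_m-t\},\\
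Q_m&=\{Z\le\Tr\tau_mZ+t\}.
\end{align}
By Chebyshev's inequality, we can choose $t=O(n^{3/4}\log n)$ so that each has probability at least $1-(1-\epsilon)/16$ under $\tau_m$. Then
\begin{align}
\|(\mathbf 1-Q_mP_m)\tau_m^{1/2}\|_2\le\tfrac12\sqrt{1-\epsilon}.
\end{align}
Since $\|E_m^{1/2}\tau_m^{1/2}\|_2\ge\sqrt{1-\epsilon}$, the triangle inequality yields
\begin{align}
\Tr E_mQ_mP_m\tau_mP_mQ_m\ge\frac{1-\epsilon}4. \label{success}
\end{align}
We have $\Tr\tau_mZ_m\ge H(\tau_m)$ and $\Tr\tau_mZ\le H(\tau_m)+D(\tau_m\|\tau)+1$. Therefore
\begin{align}
P_m\tau_mP_m&\le eP_m(\Lambda\tau_m)P_m\le e^{1+t-H(\tau_m)}\mathbf 1,\\
Q_m&\le e^{1+t+H(\tau_m)+D(\tau_m\|\tau)}\Lambda\tau.
\end{align}
Substituting in \eqref{success} gives
\begin{align}
e^{-D(\tau_m\|\tau)}\le\frac{4e^{2+2t}}{1-\epsilon}\Tr E_m\Lambda\tau.
\end{align}
Sum over $m$. The traces on the right sum to one, while the left side sums to at least $Me^{-I}$ by Jensen's inequality. This proves \eqref{strongfano}.
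\end{Proof}

\begin{remark}
For memoryless channels, \cite{aytekin} has the better remainder $O(\sqrt n)$ in \eqref{strongfano}. The restriction on codewords cannot simply be dropped. On the qubit channel that measures in the standard basis, the codewords $\sqrt{1-\epsilon}\,|x\rangle+\sqrt\epsilon\,|0^n\rangle$, $x\ne0^n$, have maximal error $\epsilon$ and rate tending to $\log2$. Their output puts mass $\epsilon$ on $0^n$.
\end{remark}

The two theorems have the following classical consequence.

\begin{corollary}
Consider an indecomposable finite-state channel with finite alphabets and a fixed initial state. It has a stationary weak Bernoulli output process $\omega$ to which the outputs of all good codes converge in normalized $\bar d$ distance. The same convergence holds for every stationary input with information rate $C$, and for deterministic codes with rate tending to $C$ and fixed maximal error $\epsilon<1$.
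\end{corollary}
\begin{Proof}
The channel has short memory by Remark~\ref{examples}. All its outputs are diagonal, so $\omega$ is a classical process and $W_1/n$ is the $\bar d$ distance. Deterministic codes are block codes. Finally, $J(g)\to0$ implies the weak Bernoulli property by Pinsker's inequality.
\end{Proof}

\subsection{Failure of Convergence for Slowly Decaying Memory}
A profile $\delta_k=O(k^{-1-c})$ gives short memory for every $c>0$. We now show that $c=0$ cannot be allowed.

\begin{theorem}\label{sharp}
There is a classical causal channel with finite alphabets and memory profile $\delta_k=1/(2k)$ that has two sequences of good codes whose first order empirical output distributions have different limits. Alternating between them gives good codes whose empirical outputs do not converge.
\end{theorem}
\begin{Proof}
The input at time $i$ is $(x_i,u_i)\in\{\pm1\}\times\{1,\ldots,q\}$. The receiver always gets $x_i$. Independently over $i$ given the input, it gets $u_i$ with probability
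\begin{align}
a_i(x)=\frac12+\frac14\sum_{j=1}^{i-1}\frac{x_ix_j}{(i-j)^2}\in(0,1),
\end{align}
and an erasure otherwise. As a quantum channel, it first measures the input in the standard basis.

A cut changes the delivery probability $k$ steps later by at most $\frac14\sum_{l\ge k}l^{-2}\le1/(2k)$. For each input word, the output laws with and without the cut are products. Exchanging their factors one at a time, and then averaging over measurement outcomes with the corresponding states of $R$, proves \eqref{profile}.

Put $\beta=\frac14\log q$. The mutual information is at most $H(X^n)+\log q\sum_i\mathbb Ea_i(X^n)$, with equality for independent uniform $u_i$. Maximizing over the law of $X^n$ gives
\begin{align}
\chi(\N_n)=\frac n2\log q+\log\sum_x\exp\Big(\beta\sum_{j<i}\frac{x_ix_j}{(i-j)^2}\Big).
\end{align}
Hence $C=\frac12\log q+\psi(\beta)$, where $\psi$ is the pressure of the ferromagnetic Ising chain with inverse-square interaction.

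We use two known facts about this chain. For sufficiently large $\beta$, it has an ergodic shift-invariant Gibbs measure $\mu$ with $\mu(x_0)=m^*>0$ \cite{fs}. Every shift-invariant Gibbs measure, with entropy rate $h(\mu)$, satisfies \cite[Ch.~15]{georgii}
\begin{align}
h(\mu)+\beta\sum_{k\ge1}k^{-2}\mu(x_0x_k)=\psi(\beta).
\end{align}
Choose $q$ large enough for the first fact, and set $\bar a=\frac12+\frac14\sum_kk^{-2}\mu(x_0x_k)$. Then $C=h(\mu)+\bar a\log q$.

By the ergodic and Shannon--McMillan theorems, there is a set of $e^{n(h(\mu)-o(1))}$ words $x$ on which, uniformly,
\begin{align}
\frac1n\sum_ix_i=m^*+o(1),\quad\frac1n\sum_ia_i(x)=\bar a+o(1).
\end{align}
Encode one part of the message in the choice of $x$ from this set. For each such $x$, at least $n(\bar a-o(1))$ symbols $u_i$ are delivered with probability tending to one. A random erasure code therefore carries another $n(\bar a-o(1))\log q$ nats with vanishing error. These codes are good, and the empirical mean of the received $x_i$ tends to $m^*$. Since $a_i(-x)=a_i(x)$, negating every $x$ gives good codes for which it tends to $-m^*$.
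\end{Proof}

\begin{remark}
The arguments of \cite{aytekin} apply to each $\N_n$ in this example. They show that $\bar\omega_n$ is unique and that both code sequences satisfy \eqref{hv}. Thus uniqueness at every blocklength, even together with \eqref{hv}, does not imply convergence of good codes.
\end{remark}

\begin{thebibliography}{99}
\bibitem{hanverdu} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{shamai} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{pv} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{raginsky} M.~Raginsky and I.~Sason, ``Concentration of measure inequalities in information theory, communications and coding,'' arXiv:1212.4663.
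\bibitem{liu} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, 2019.
\bibitem{aytekin} A.~Aytekin, M.~Nomeir, L.~Hu, and S.~Ulukus, ``Convergence properties of good quantum codes for classical communication,'' arXiv:2601.11498.
\bibitem{das} S.~Das, ``Classical capacity of quantum channels: Optimal signals and regularization,'' arXiv:2612.29236.
\bibitem{schmitt} Schmitt, ``A marginal bound on entanglement cost and classical capacity,'' arXiv:2612.24962.
\bibitem{w1} G.~De Palma, M.~Marvian, D.~Trevisan, and S.~Lloyd, ``The quantum Wasserstein distance of order 1,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{araki} H.~Araki, ``On uniqueness of KMS states of one-dimensional quantum lattice systems,'' \emph{Commun. Math. Phys.}, vol.~44, 1975.
\bibitem{blp} J.~Bricmont, J.~L. Lebowitz, and C.-E. Pfister, ``On the equivalence of boundary conditions,'' \emph{J. Stat. Phys.}, vol.~21, 1979.
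\bibitem{bradley} R.~C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surveys}, vol.~2, 2005.
\bibitem{shields} P.~C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}. AMS, 1996.
\bibitem{neuhoff} D.~L. Neuhoff and P.~C. Shields, ``Channels with almost finite memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{kw} D.~Kretschmann and R.~F. Werner, ``Quantum channels with memory,'' \emph{Phys. Rev. A}, vol.~72, 062323, 2005.
\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{dpt} G.~De Palma and D.~Trevisan, ``The Wasserstein distance of order 1 for quantum spin systems on infinite lattices,'' \emph{Ann. Henri Poincar\'e}, vol.~24, 2023.
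\bibitem{dmrf} G.~De Palma, M.~Marvian, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``Limitations of variational quantum algorithms: A quantum optimal transport approach,'' \emph{PRX Quantum}, vol.~4, 010309, 2023.
\bibitem{winter} A.~Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{fs} J.~Fr\"ohlich and T.~Spencer, ``The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy,'' \emph{Commun. Math. Phys.}, vol.~84, 1982.
\bibitem{georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed. De Gruyter, 2011.
\bibitem{sw} B.~Schumacher and M.~D. Westmoreland, ``Optimal signal ensembles,'' \emph{Phys. Rev. A}, vol.~63, 022308, 2001.
\bibitem{hn} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
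\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{center}}\label{appperm}
Take an ensemble for $\N_n^{\otimes t}$, and let $\alpha$ be its input averaged over signals and blocks. Its output entropy is at most $tH(\N_n(\alpha))$ by subadditivity and concavity. The average output entropy of its signals is at least $tG_n(\alpha)$ by convexity of $\mathcal K_n$. Hence $C_n\le\max F_n$. The maximum exists because $F_n$ is upper semicontinuous.

For the reverse inequality, let $\rho$ have $t$ blocks and define the pair $(\alpha,h)$. Put $\tau=\N_n(\alpha)$. It suffices to show that $H(\tau)-h\le C_n$, since this inequality passes to the closure. Take $j^3$ copies of $\rho$, and permute their $N=tj^3$ blocks uniformly at random. This is an ensemble for $\N_n^{\otimes N}$ in which every signal has output entropy $Nh$. Its average output is permutation invariant. Let $H_l$ be the entropy of $l$ blocks of that output.

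With probability at least $1-1/j$, the first $j$ blocks come from distinct copies of $\rho$. Conditioned on this event, their output is $\tau^{\otimes j}$. By concavity, $H_j\ge(j-1)H(\tau)$.

Let $b=d^n$. Schur--Weyl duality decomposes the space of $l$ blocks as $\bigoplus_\lambda U_\lambda\otimes V_\lambda$, where the $V_\lambda$ are inequivalent irreducible representations of the symmetric group and $\sum_\lambda\dim U_\lambda\le(l+1)^{b^2}$. Consider a joint state of these blocks and another system that is invariant under permutations of the $l$ blocks. It is block diagonal in $\lambda$, and each $V_\lambda$ is maximally mixed and uncorrelated given $\lambda$. It can therefore be produced by a local channel acting on $\bigoplus_\lambda U_\lambda$, and its mutual information is at most $2b^2\log(l+1)$.

Thus $H_{j+l}\ge H_j+H_l-2b^2\log N$ whenever $j+l\le N$. Iterating,
\begin{align}
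\frac{H_N}N\ge\frac{(j-1)H(\tau)-2b^2\log(tj^3)}j\longrightarrow H(\tau)
\end{align}
as $j\to\infty$. Since $H_N-Nh\le\chi(\N_n^{\otimes N})$, we obtain $H(\tau)-h\le C_n$.

For the last claim, we use the perturbation argument of \cite{sw}. Let $\alpha$ be arbitrary, and put $\tau=\N_n(\alpha)$, $\alpha_x=(1-x)\bar\alpha_n+x\alpha$ and $\tau_x=\N_n(\alpha_x)$ for $0<x<1$. Then
\begin{align}
H(\tau_x)\ge(1-x)H(\sigma_n)+xH(\tau)+xD(\tau\|\tau_x).
\end{align}
By convexity of $G_n$,
\begin{align}
C_n\ge F_n(\alpha_x)\ge(1-x)C_n+x\big(F_n(\alpha)+D(\tau\|\tau_x)\big).
\end{align}
Hence $F_n(\alpha)+D(\tau\|\tau_x)\le C_n$. Let $x\to0$ and use lower semicontinuity of the relative entropy. \hfill$\blacksquare$

\subsection{Forgetful Channels Have Short Memory}\label{appforget}
In the model of \cite{kw}, one fixed channel maps a memory system and an input site to an output site and a new memory state. The channel $\N_n$ starts the memory in a fixed state, runs $n$ steps, and discards the memory.

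Let $\mathcal R$ reset the memory to its initial state. Let $\Theta_k$ map the memory and $k$ inputs to the memory $k$ steps later, with the outputs discarded. Forgetfulness means that
\begin{align}
c_k=\|\Theta_k(\mathrm{id}-\mathcal R)\|_\diamond\to0.
\end{align}
For a classical finite-state channel, this is the definition of indecomposability in \cite{gallager}. Trace preservation gives $\mathcal R\Theta_k(\mathrm{id}-\mathcal R)=0$, so
\begin{align}
\Theta_{k+l}(\mathrm{id}-\mathcal R)=\Theta_l(\mathrm{id}-\mathcal R)\Theta_k(\mathrm{id}-\mathcal R).
\end{align}
Therefore $c_{k+l}\le c_kc_l$, and $c_k$ decays exponentially, as observed in \cite{kw}.

A cut inserts $\mathcal R$ after step $a$. Let $X$ be the left side of \eqref{profile}, and let $X^{(k)}$ be $X$ with the sites $[a+1,a+k]$ replaced by $\pi$. Then $\|X^{(k)}\|_1\le c_k$, where we set $c_0=2$, and $X^{(b)}=0$. The terms $X^{(k-1)}-X^{(k)}$ sum to $X$ and have zero partial trace over site $a+k$. Thus $\delta_k=(c_{k-1}+c_k)/2$ is a memory profile. \hfill$\blacksquare$

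\subsection{Good Codes Exist under Short Memory}\label{appcodes}
Fix an integer $t$ and $\gamma>0$. Put $L=\lfloor n/t\rfloor$ and $g=\lfloor\sqrt L\rfloor$. Let $\Phi$ be $\N_L$ followed by discarding $g$ outputs at each end. Then
\begin{align}
\chi(\Phi)\ge\chi(\N_L)-4g\log d=LC-o(L).
\end{align}
Use the first $tL$ inputs of $\N_n$ as $t$ blocks, fix the remaining inputs, and keep only the outputs that $\Phi^{\otimes t}$ keeps. By \eqref{profile}, for every input, the result is within trace norm $4t\sum_{k>g}\delta_k=o(1)$ of the output of $\Phi^{\otimes t}$.

Draw a random code for $\Phi^{\otimes t}$ from an optimal ensemble for $\Phi$. For any state $\sigma$ of dimension at most $d^L$, we have $\Tr\sigma(\log\sigma)^2=O(L^2)$. By Chebyshev's inequality, the typical and conditionally typical projectors with entropy tolerance $\gamma tL$ fail with average probability $O(1/(\gamma^2t))$, uniformly in $L$. The standard square-root decoder \cite{hn} therefore has average error at most
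\begin{align}
O\Big(\frac1{\gamma\sqrt t}\Big)+4Me^{-t(\chi(\Phi)-2\gamma L)}.
\end{align}
At rate $C-3\gamma$, the error on $\N_n$ is thus $O(1/(\gamma\sqrt t))+o(1)$. Letting $t\to\infty$ and $\gamma=t^{-1/4}\to0$ sufficiently slowly with $n$ gives good codes. \hfill$\blacksquare$

\end{document}
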